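\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\Models}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IFm}{\mathrm{IF}_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Resilience of L-Statistic Minimization via Weighted Areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model learned from contaminated data should still reconstruct clean data well. Maurer, Parletta, Paudice and Pontil gave such a guarantee for near-minimizers of an $L$-statistic of the losses. We give a proof of their theorem, with the same constant, which consists of one exchange of integrals and one chain of inequalities. The objective is the weighted area above the distribution function of the losses, and the region belonging to a poor model contains that of the reference model together with an additional band. The argument needs no moment condition and includes a boundary case left out by the original proof. We also show that the published statement overlooks a degenerate case caused by atoms, and we determine when the guarantee holds in that case.
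\end{abstract}

\section{Introduction}
A few distant points can ruin a model fitted by minimizing the average loss. A natural remedy is to sort the losses and to give the large ones little or no weight. Maurer, Parletta, Paudice and Pontil \cite{MPPP} analyzed this method for unsupervised learning. Their main result \cite[Theorem 1]{MPPP} assumes that contaminated data concentrate much less near any poor model than clean data do near a reference model. It concludes that all near-minimizers of the weighted objective perform well on clean data, with a tolerance proportional to a bound on the influence function.

We deduce this result from an inclusion between two regions of the plane. Our contributions are two.
\begin{itemize}
\item A short and self-contained proof of the resilience theorem (Theorem \ref{thm:main}). It uses no integration by parts, no limit at infinity, no interpolation between distributions and no case distinction.
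\item A clarification of the role of atoms. As printed, the theorem can fail when the influence bound is zero. Theorem \ref{thm:main} covers every instance in which that bound is positive. Proposition \ref{prop:atoms}, which is not needed for the theorem, settles the others.
\end{itemize}

Sections \ref{sec:setting} and \ref{sec:objective} fix the setting and the objective. Section \ref{sec:resilience} states the results and explains the idea. Complete proofs are given in the supplementary material.

\paragraph{Previous Work}
Influence functions and $L$-statistics are classical \cite{Hampel,Serfling}. The only earlier proof of the resilience theorem known to us is the one in \cite[Appendix A]{MPPP}, which has four steps. A formula for the difference of two objective values is obtained by integration by parts, with finite first moments invoked to remove the boundary term. The integrand is then rewritten as an average along the segment joining two distribution functions. Next its sign is determined for large losses, where the two functions may cross. Finally it is bounded for small losses using the monotonicity of the weights. We keep this last estimate, as well as the way the mixture enters in \eqref{eq:dominance} below. The first three steps are replaced by writing each objective value separately as the integral of a \emph{nonnegative} function, so that large losses can simply be discarded.

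This representation is not new. It is the standard formula for distortion risk measures, familiar from Yaari's dual theory of choice \cite{Yaari}. The same derivation appears in \cite[Lemma 3.2]{FSS}, and the formula is used for generalization and optimization in \cite{Leqi}. Our contribution is its use to shorten the resilience proof.

\section{Unsupervised Learning}
\label{sec:setting}
We use the notation of \cite{MPPP}. The model class $\Models$ consists of nonempty compact subsets or subspaces of $\R^d$, and the loss of $S\in\Models$ at $x$ is $d_S(x)=\min_{y\in S}\|x-y\|^2$. If $X$ has law $\mu$, then $\mu_S$ denotes the law of $d_S(X)$. For a probability measure $\rho$ on $[0,\infty)$ put
\[
F_\rho(r)=\rho[0,r],\qquad F_\rho^{-1}(t)=\inf\{r\ge 0:F_\rho(r)\ge t\},\qquad \Phi(\rho)=\int r\,d\rho(r).
\]
The learner sees the mixture $\mu=(1-\lambda)\mu^*+\lambda\nu$, where $\lambda\in(0,1)$ and $\mu^*,\nu$ are Borel probability measures on $\R^d$. A model is judged by its reconstruction error $\Phi(\mu^*_S)$ on the clean component $\mu^*$.

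\section{The Robust Objective}
\label{sec:objective}
Let $W:[0,1]\to[0,\infty)$ be nonincreasing and zero on $[\zeta,1]$, and let $K_W(t)=\int_0^tW(u)\,du$. The method minimizes $\Phi_W(\mu_S)$ over $S\in\Models$, where
\begin{equation}
\label{eq:def}
\Phi_W(\rho)=\int_0^\infty r\,dK_W(F_\rho(r)).
\end{equation}
This is the definition from which the theorem is proved in \cite[Appendix A]{MPPP}. The main text of that paper writes $\int rW(F_\rho(r))\,d\rho(r)$. By the substitution $t=F_\rho(r)$, the two expressions agree when $\rho$ has no atoms in $(0,\infty)$. In the presence of atoms one must use \eqref{eq:def}, since the other expression assigns the value zero to every constant loss, however large.

An exchange of integrals, carried out at the start of Appendix \ref{app:main}, gives
\begin{equation}
\label{eq:area}
\Phi_W(\rho)=\int_0^\infty\!\!\int_{F_\rho(r)}^1W(t)\,dt\,dr .
\end{equation}
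Thus $\Phi_W(\rho)$ is the area above the graph of $F_\rho$, when points at height $t$ have weight $W(t)$.

\section{Resilience to Perturbations}
\label{sec:resilience}
The tolerance in the theorem is measured by
\[
\IFm(\rho,W)=\int_0^{F_\rho^{-1}(\zeta)}W(F_\rho(r))\,F_\rho(r)\,dr .
\]
This quantity arises in \cite{MPPP} as a bound on the influence function of $\Phi_W$. We need only its definition. Given a reference model $S_0$ and $\delta>0$, call $S\in\Models$ \emph{bad} if $\Phi(\mu^*_S)>\Phi(\mu^*_{S_0})+\delta$.

\medskip
\noindent\textbf{Assumption A} (\cite{MPPP}). The model $S_0\in\Models$ and the numbers $\delta>0$, $r^*>0$ and $\beta\in(0,1-\lambda)$ are such that
\[
F_{\mu_S}(r)<\beta F_{\mu^*_{S_0}}(r)\qquad\text{whenever $S$ is bad and }0<r\le r^*.
\]

We do not ask for the inequality at $r=0$, where it would force $\mu^*(S_0)>0$. This only weakens the assumption.

\begin{theorem}[{\cite[Theorem 1]{MPPP}}]
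\label{thm:main}
Suppose Assumption A holds and put $\zeta=F_{\mu_{S_0}}(r^*)$. Let $W:[0,1]\to[0,\infty)$ be nonincreasing, zero on $[\zeta,1]$, and not almost everywhere zero.
\begin{enumerate}
\item[(i)] If $\mu_{S_0}$ has no atoms, then $\IFm(\mu_{S_0},W)>0$.
\item[(ii)] Whenever $\IFm(\mu_{S_0},W)>0$, with or without atoms, every $S\in\Models$ with
\begin{equation}
\label{eq:tolerance}
\Phi_W(\mu_S)-\Phi_W(\mu_{S_0})\le\Big(1-\frac{\beta}{1-\lambda}\Big)\IFm(\mu_{S_0},W)
\end{equation}
satisfies $\Phi(\mu^*_S)\le\Phi(\mu^*_{S_0})+\delta$. This includes every minimizer $S^\dagger$ of $\Phi_W(\mu_S)$.
\end{enumerate}
\end{theorem}

Figure \ref{fig:area} shows why the theorem is true.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.6,yscale=1.3]
\fill[gray!30] plot[domain=0:4,samples=60] (\x,{3*(1-exp(-0.4*\x))}) -- (0,2.394) -- cycle;
\fill[red!20] plot[domain=0:4,samples=60] (\x,{3*(1-exp(-0.4*\x))}) -- plot[domain=4:0,samples=60] (\x,{1.8*(1-exp(-0.4*\x))}) -- cycle;
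\draw[->] (0,0) -- (4.6,0) node[right] {$r$};
\draw[->] (0,0) -- (0,3) node[above] {$t$};
\draw[dotted] (0,2.394) node[left] {$\zeta$} -- (4,2.394) -- (4,0) node[below] {$r^*$};
\draw[thick] plot[domain=0:4,samples=60] (\x,{3*(1-exp(-0.4*\x))});
\draw[dashed] plot[domain=0:4,samples=60] (\x,{1.8*(1-exp(-0.4*\x))});
\draw[thick] plot[domain=0:4,samples=60] (\x,{0.06*\x*\x});
\node[right] at (4,2.394) {$F$};
\node[right] at (4,1.437) {$\alpha F$};
\node[right] at (4,0.96) {$G$};
\node at (0.8,1.9) {$\Phi_W(\mu_{S_0})$};
\node at (2,2.7) {$W=0$};
\end{tikzpicture}
\caption{The loss distribution functions $F$ of $S_0$ and $G$ of a bad model, with $\alpha=\beta/(1-\lambda)$. The region above $G$ contains both the gray region and the red band. At abscissa $r$ the band has height $(1-\alpha)F(r)$ and weight at least $W(F(r))$, so its weighted area is at least $(1-\alpha)\IFm(\mu_{S_0},W)$.}
\label{fig:area}
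\end{figure}

In \cite{MPPP} the positivity of $\IFm(\mu_{S_0},W)$ is asserted without any condition on atoms. That assertion is false in general: Appendix \ref{app:atoms} gives a two-point distribution which satisfies all the hypotheses, while $\IFm(\mu_{S_0},W)=0$ and a bad model minimizes the objective. Since positivity is one of the published conclusions, part (ii) proves the published statement in every instance in which it is true. The next result describes the remaining instances. If no model is bad, the guarantee holds trivially.

\begin{proposition}
\label{prop:atoms}
In the setting of Theorem \ref{thm:main}, suppose that $\IFm(\mu_{S_0},W)=0$ and that a bad model exists. Let $z=\sup\{t:W(t)>0\}$. Then the models satisfying \eqref{eq:tolerance} are exactly the minimizers of $\Phi_W(\mu_S)$, and these are exactly the models with $\mu(S)\ge z$. None of them is bad if $z>\beta\mu^*(S_0)$, which holds in particular if $z=\zeta$.
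\end{proposition}

Three features of the proof of Theorem \ref{thm:main} deserve comment.
\begin{enumerate}
\item Losses above $r^*$ are discarded at the outset, so the perturbation $\nu$ need not have any moments.
\item Equality is allowed in \eqref{eq:tolerance}. The theorem is stated this way in \cite{MPPP}, but the proof there treats only strict inequality.
\item The inclusion of regions does not depend on the monotonicity of $W$. Monotonicity serves only to bound the weighted area of the band from below.
\end{enumerate}

\section{Conclusions and Future Works}
Once the objective is read as a weighted area, its resilience follows by comparing two regions and estimating the band between them. We have not revisited the generalization bounds or the algorithms of \cite{MPPP}. The third remark above suggests studying their counterparts for weights that are not monotone, such as two-sided trimming.

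\begin{thebibliography}{9}
\bibitem{FSS} S.~Fuchs, R.~Schlotter and K.~D.~Schmidt. On quantile risk measures and their domain. arXiv:1707.06845, 2017.
\bibitem{Hampel} F.~R.~Hampel. The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, 69:383--393, 1974.
\bibitem{Leqi} L.~Leqi, A.~Huang, Z.~C.~Lipton and K.~Azizzadenesheli. Supervised learning with general risk functionals. arXiv:2206.13648, 2022.
\bibitem{MPPP} A.~Maurer, D.~A.~Parletta, A.~Paudice and M.~Pontil. Robust unsupervised learning via L-statistic minimization. In \emph{Proceedings of the 38th International Conference on Machine Learning}, PMLR 139:7524--7533, 2021. Our references are to arXiv:2012.07399.
\bibitem{Serfling} R.~J.~Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.
\bibitem{Yaari} M.~E.~Yaari. The dual theory of choice under risk. \emph{Econometrica}, 55:95--115, 1987.
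\end{thebibliography}

\appendix
\section*{Supplementary Material}
Appendix \ref{app:main} contains the entire proof of Theorem \ref{thm:main}, starting from the definitions. Appendix \ref{app:atoms} gives the counterexample and proves Proposition \ref{prop:atoms}. In both we abbreviate
\[
F=F_{\mu_{S_0}},\qquad \alpha=\frac{\beta}{1-\lambda}\in(0,1),\qquad I=\IFm(\mu_{S_0},W).
\]

\section{Proof of the Resilience Theorem}
\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
The measure $m=dK_W(F_\rho)$ in \eqref{eq:def} has tails $m(r,\infty)=\int_{F_\rho(r)}^1W(t)\,dt$. By Tonelli's theorem $\int x\,dm(x)=\int_0^\infty m(r,\infty)\,dr$, which is \eqref{eq:area}. Also $I=\int_0^{r^*}F\,W(F)\,dr$, because $F^{-1}(\zeta)\le r^*$ and $W(F(r))=0$ for $r>F^{-1}(\zeta)$.

(i) The hypotheses make $W$ positive on some interval $(0,\varepsilon)$. Without atoms, $F$ rises continuously from $0$ to $\zeta\ge\varepsilon$ on $[0,r^*]$. So $0<F<\varepsilon$ on a nonempty open subinterval, and $I>0$.

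(ii) Let $S$ be bad and $G=F_{\mu_S}$. Assumption A and $(1-\lambda)\mu^*\le\mu$ give
\begin{equation}
\label{eq:dominance}
G<\alpha F\quad\text{on }(0,r^*].
\end{equation}
Discard the range $r>r^*$ in \eqref{eq:area}. This can only lower $\Phi_W(\mu_S)$. It does not change $\Phi_W(\mu_{S_0})$, because $W$ vanishes on $[F(r^*),1]$; in particular that value is finite. Hence
\[
\Phi_W(\mu_S)-\Phi_W(\mu_{S_0})
\;\ge\;\int_0^{r^*}\!\!\int_{G(r)}^{F(r)}W(t)\,dt\,dr
\;\ge\;\int_0^{r^*}(F-G)\,W(F)\,dr
\;>\;(1-\alpha)\,I .
\]
The second inequality holds because $W$ is nonincreasing. The third follows from \eqref{eq:dominance}, and it is strict because $I>0$ forces $W(F)>0$ on a subset of $(0,r^*]$ of positive measure. So no bad model satisfies \eqref{eq:tolerance}. A minimizer does satisfy it, since the left side is then at most zero.
\end{proof}

\section{The Degenerate Case}
\label{app:atoms}
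\paragraph{A counterexample.}
Let $\Models$ be the class of singletons in $\R$, and let $\mu^*$ and $\nu$ be the unit masses at $0$ and $1$. Take
\[
\lambda=\tfrac14,\qquad S_0=\{0\},\qquad \delta=\beta=r^*=\tfrac12,\qquad W=1_{[0,1/4)}.
\]
The model $S=\{s\}$ is bad exactly when $s^2>1/2$. In that case the point $0$ has loss greater than $r^*$, so
\[
F_{\mu_S}(r)\le\tfrac14<\tfrac12=\beta F_{\mu^*_{S_0}}(r)\qquad(0\le r\le r^*).
\]
Thus Assumption A holds, even at $r=0$, and $W$ is admissible because $\zeta=3/4$. But $F\ge3/4$ on $[0,\infty)$, so $I=0$. Moreover $F_{\mu_{\{1\}}}\ge1/4$ on $[0,\infty)$, so $\Phi_W(\mu_{\{1\}})=0$ under either expression for $\Phi_W$ in Section \ref{sec:objective}. The bad model $\{1\}$ is therefore a global minimizer.

\begin{proof}[Proof of Proposition \ref{prop:atoms}]
Since a bad model exists, Assumption A gives $F>0$ on $(0,r^*]$. So $I=0$ implies $W(F(r))=0$ for almost every $r>0$. As $W$ is nonincreasing, \eqref{eq:area} gives $\Phi_W(\mu_{S_0})=0$. Both \eqref{eq:tolerance} and minimality now say that $\Phi_W(\mu_S)=0$. By \eqref{eq:area} this means $F_{\mu_S}(r)\ge z$ for almost every $r>0$. By monotonicity and right continuity this is equivalent to $\mu(S)=F_{\mu_S}(0)\ge z$.

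For a bad model $S$, letting $r\downarrow0$ in Assumption A gives $\mu(S)\le\beta\mu^*(S_0)$. Finally $\beta\mu^*(S_0)\le\alpha F(0)\le\alpha\zeta<\zeta$, which proves the last assertion.
\end{proof}

\end{document}
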